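\documentclass[runningheads,12pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\tW}{\widetilde W}
\newcommand{\hW}{\widehat W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wo}{\mathring w}

\begin{document}
\title{Condition Number Estimates for IETI-DP Solvers on Planar Multipatch Domains with Arbitrary Knot Vectors and Spline Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{IETI-DP with arbitrary knot vectors and degrees}
\institute{}
\maketitle

\begin{abstract}
We analyse the dual-primal isogeometric tearing and interconnecting (IETI-DP) method and the associated BDDC preconditioner for two-dimensional diffusion problems with patchwise constant coefficients. The patches are matching, $C^0$-coupled and uniformly bi-Lipschitz. The open knot vectors and the degrees are arbitrary; in particular, the meshes need not be quasi-uniform. For vertex constraints and coefficient scaling we prove the condition number bound $C(\Lambda^2+\gamma\Lambda+\mu)$. Here $\Lambda\le C(1+\log(pH/h))$, where $h$ is the smallest diameter of a corner cell. The number $\gamma$ measures gaps in the knot vectors, and $\mu$ compares the resolution on the two sides of an interface. Examples show that none of the three terms can be dropped. For a constant coefficient and knots without gaps, the BDDC condition number has the exact order $\Lambda^2+\mu$, provided that $\Lambda$ is attained at an interior vertex. Deluxe scaling removes $\mu$. Combined with at most $3\Lambda$ explicit weighted averages per interface, it gives a condition number that is bounded independently of knots, degrees and coefficients.
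\end{abstract}

\section{Introduction}
Isogeometric analysis (IgA) \cite{HCB} discretizes a partial differential equation with the splines that describe the computational domain. Most domains consist of several patches, and these are natural subdomains for an iterative solver. The IETI-DP method of Kleiss, Pechstein, J\"uttler and Tomar \cite{KPJT} uses them in this way. It is the isogeometric version of FETI-DP, and it has essentially the same spectrum as Balancing Domain Decomposition by Constraints (BDDC), see \cite{MDT,MS}.

Building on \cite{BCPS}, Hofer and Langer \cite{HL} proved the bound
\[
\kappa\le C\max_k\big(1+\log^2(H^{(k)}/h^{(k)})\big)
\]
for planar multipatch domains with patch diameters $H^{(k)}$ and mesh sizes $h^{(k)}$. They assume quasi-uniform meshes and a constant coefficient, and their constant may depend on the degree $p$. Schneckenleitner and Takacs \cite{ST} made this dependence explicit:
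\begin{equation}\label{eq:ST}
\kappa\le C\,p\,\big(1+\log p+\max_k\log(H^{(k)}/h^{(k)})\big)^2 .
\end{equation}
This is the best published estimate for the method that we know of, and it also requires quasi-uniform meshes. Graded and anisotropic knots, which are the simplest way to resolve corner singularities and layers with tensor-product splines, are thus not covered. Local refinement by means of non-matching patches is studied in \cite{TT}. For $hp$ finite elements on geometric boundary layer meshes, Toselli and Vasseur obtained bounds for Neumann--Neumann and one-level FETI methods that are independent of the aspect ratio, see \cite{TV2,TV3} and the references there.

The aim of this paper is an estimate that holds for all knot vectors and all degrees. It involves three numbers $\Lambda$, $\gamma$ and $\mu$, which are computed from univariate data, see \eqref{eq:param}. Under Assumptions (A1) and (A2) below, which concern the geometry, the coefficient and the matching of the patches, we prove the following.
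\begin{enumerate}
\item With vertex constraints and coefficient scaling, the method analysed in \cite{HL}, we have
\[
\kappa\le C(\Lambda^2+\gamma\Lambda+\mu).
\]
With deluxe scaling the term $\mu$ is absent (Theorem~\ref{thm:main}). The logarithm $\Lambda$ is controlled by the degree and the diameters of the corner cells, regardless of their aspect ratios and of all other cells.
\item With deluxe scaling and at most $3\Lambda$ additional weighted averages per interface, $\kappa\le C$ (Theorem~\ref{thm:const}).
\item If the coefficient is constant, $\gamma=0$, and $\Lambda$ is attained at an interior vertex, then the bound for coefficient scaling is two-sided for BDDC, uniformly in the knots and degrees (Theorem~\ref{thm:lower}). For each fixed degree, the order $\gamma\Lambda$ is attained on a family of meshes (Proposition~\ref{prop:gap}).
\item On quasi-uniform meshes, the product in \eqref{eq:ST} can be replaced by the sum of the squared logarithm and $p/\log(1+p)$. The second summand disappears if all interior knots have the same multiplicity, but it cannot be improved for general multiplicities (Corollary~\ref{cor:qu}).
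\end{enumerate}

We use the algebraic framework of \cite{MDT,MS}, separation of variables for Schur complements as in \cite{BW}, and the $K$-functional of interpolation theory. Deluxe scaling is due to Dohrmann and Widlund \cite{DW} and was brought to IgA in \cite{BPSWZ}. Its analysis by parallel sums is standard for adaptive coarse spaces, where a prescribed bound on $\kappa$ is reached by solving local eigenvalue problems, see \cite{PD}. Our additional constraints need no eigenvectors, and their number is known in advance. Lower bounds of order $\log^2(H/h)$ for substructuring on quasi-uniform finite element meshes go back to Brenner and Sung \cite{BS}. Uniformity in knots and degrees comes from a transfer between splines and exponential sums. It rests on the classical Laplace transform of truncated powers, cf.\ \cite{Wil}, and on the orthonormal Takenaka--Malmquist (or M\"untz--Legendre) system, cf.\ \cite{BEZ}.

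The model problem is posed on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, whose boundary consists of a Dirichlet part $\Gamma_D$ and a Neumann part $\Gamma_N$. We seek $u\in H^1(\Omega)$ with $u=0$ on $\Gamma_D$ such that
\[
\int_\Omega\alpha\,\nabla u\cdot\nabla v=\int_\Omega fv+\int_{\Gamma_N}g_Nv
\]
for all $v\in H^1(\Omega)$ that vanish on $\Gamma_D$.

Section~\ref{sec:prelim} introduces the discretization and the three parameters. Section~\ref{sec:ieti} describes the method and proves the main estimate. The enlarged primal space is treated in Section~\ref{sec:enrich}, and lower bounds and examples in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries on splines and multipatch domains}\label{sec:prelim}
\subsection{Univariate splines}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(0,1)$, and
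\[
\|v\|_s^2:=\|v'\|^2+s^2\|v\|^2 .
\]
A \emph{spline space} $X$ is the span of the B-splines of degree $p\ge1$ on an open knot vector in $[0,1]$. Thus the end knots have multiplicity $p+1$ and the interior knots have multiplicity at most $p$. Nothing else is assumed. We put $X_0:=X\cap H^1_0(0,1)$.

Fix a threshold $Q\ge2$. For an end $a\in\{0,1\}$, let $0<t_1\le t_2\le\dots\le1$ be the distances from $a$ of the knots other than $a$, repeated according to multiplicity. We call $(t_j,t_{j+1})$ a \emph{gap} if $t_{j+1}>Qt_j$, and define
\begin{equation}\label{eq:sigma}
\sigma(X,a):=p\sum_{j=1}^{p}\frac1{t_j},\qquad
\gamma(X,a):=\sum_{\text{gaps}}\frac{t_{j+1}}{t_j}.
\end{equation}
It will turn out that $1/\sigma(X,a)$ is the width of the thinnest boundary layer that $X$ can represent at $a$. Clearly
\begin{equation}\label{eq:sigmabounds}
1\le p/t_1\le\sigma(X,a)\le p^2/t_1 .
\end{equation}
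There are no gaps if the lengths of adjacent non-empty knot spans differ at most by the factor $Q-1$. For a suitable $Q$, this includes algebraic and geometric grading with fixed grading parameters.

\subsection{Multipatch discretization}
Let $\Omega$ be decomposed into non-overlapping patches $\Omega^{(k)}=G^{(k)}((0,1)^2)$ with diameters $H^{(k)}$. Each patch carries the tensor product of two spline spaces, mapped by $G^{(k)}$. We assume throughout:
\begin{description}
\item[(A1)] $C_G^{-1}H^{(k)}|\xi-\eta|\le|G^{(k)}(\xi)-G^{(k)}(\eta)|\le C_GH^{(k)}|\xi-\eta|$ for $\xi,\eta\in[0,1]^2$, and $\alpha$ equals a constant $\alpha_k>0$ on $\Omega^{(k)}$.
\item[(A2)] Two closed patches are disjoint, or meet in one common vertex, or meet in one common side, called an \emph{interface}. On an interface, the two parametrizations and the two spline spaces agree up to orientation. All other sides lie in $\partial\Omega$, and $\overline{\Gamma_D}$ is a non-empty union of sides.
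\end{description}
The space $V_h^{(k)}$ consists of the mapped splines that vanish on $\overline{\Gamma_D}\cap\overline{\Omega^{(k)}}$. We identify functions with their pull-backs and write $|u|_1$ for the $H^1$ seminorm on the unit square. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide constants that depend \emph{only on $C_G$ and $Q$}. By (A1),
\begin{equation}\label{eq:pullback}
\int_{\Omega^{(k)}}\alpha|\nabla u|^2\approx\alpha_k|u|_1^2 .
\end{equation}

\subsection{Three mesh parameters}
Let $E$ be the interface of the patches $k$ and $l$. After a symmetry of the square, $E$ is the side $y=0$ of both patches, and their spaces are $X_E\otimes Y_E^{(k)}$ and $X_E\otimes Y_E^{(l)}$. Put
\[
\sigma_E^{(k)}:=\sigma(Y_E^{(k)},0),\qquad
\tau_E:=\max_{0\ne v\in X_E}\frac{\|v'\|}{\|v\|},\qquad
\beta_E:=\frac{\alpha_k\alpha_l}{(\alpha_k+\alpha_l)^2}\le\frac14 .
\]
Taking maxima over all interfaces, both orderings of $k,l$, and both ends $a$, we define
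\begin{equation}\label{eq:param}
\begin{aligned}
\Lambda&:=1+\max\,\log\min\{\sigma(X_E,a),\sigma_E^{(k)}\},\\
\gamma&:=\max\,\{\gamma(X_E,a),\gamma(Y_E^{(k)},0)\},\\
\mu&:=\max\,\beta_E\min\{\tau_E,\sigma_E^{(k)}\}/\sigma_E^{(l)} .
\end{aligned}
\end{equation}
Let $p$ be the largest degree and $h^{(k)}$ the smallest diameter of the four corner cells of $\Omega^{(k)}$. Then \eqref{eq:sigmabounds} and (A1) give
\begin{equation}\label{eq:Lambda}
\Lambda\lesssim1+\log p+\max_k\log(H^{(k)}/h^{(k)}).
\end{equation}
Moreover, $\mu\le\frac14\max\sigma_E^{(k)}/\sigma_E^{(l)}$ for all coefficients. In particular, $\mu$ is bounded if the two transversal spaces at each interface have the same degree $p$ and their first $p$ distances $t_j$ are uniformly comparable.

\section{The IETI-DP method and its analysis}\label{sec:ieti}
\subsection{Local spaces and primal constraints}
Let $W^{(k)}$ be the space of traces of $V_h^{(k)}$ on the union of the interfaces of $\Omega^{(k)}$, and let $W=\prod_kW^{(k)}$. The Schur complements $S^{(k)}$ and $S=\operatorname{diag}(S^{(k)})$ are given by
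\[
|w^{(k)}|_{S^{(k)}}^2:=\min\Big\{\int_{\Omega^{(k)}}\alpha|\nabla u|^2:\ u\in V_h^{(k)}\text{ has trace }w^{(k)}\Big\}
\]
and $|w|_S^2:=\sum_k|w^{(k)}|_{S^{(k)}}^2$. The jump of $w\in W$ on $E$ is $(w^{(k)}-w^{(l)})|_E\in X_E$. Let $\hW$ be the subspace on which all jumps vanish; we assume $\hW\ne\{0\}$.

The \emph{vertex constraints} require each jump to vanish at both ends of its interface. They define the intermediate space $\tW$ (Algorithm~A in \cite{HL}). An \emph{additional constraint} on $E$ is a linear functional that must vanish on the jump on $E$. If such constraints are imposed, $\tW$ denotes the resulting smaller space. In all cases $\hW\subset\tW$. Since $\Omega$ is connected and $\Gamma_D\neq\emptyset$, the restrictions $\widetilde S$ and $\widehat S$ of $S$ to $\tW$ and $\hW$ are positive definite.

\subsection{Preconditioning}
Let $S_E^{(k)}$ be the restriction of $S^{(k)}$ to the functions of $(X_E)_0$, extended by zero to the other interfaces of $\Omega^{(k)}$. A \emph{scaling} consists of linear operators $D_E^{(k)}$ on $(X_E)_0$ with $D_E^{(k)}+D_E^{(l)}=I$. We consider
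\begin{itemize}
\item coefficient scaling: $D_E^{(k)}=\delta_kI$ with $\delta_k=\alpha_k/(\alpha_k+\alpha_l)$,
\item deluxe scaling: $D_E^{(k)}=(S_E^{(k)}+S_E^{(l)})^{-1}S_E^{(k)}$.
\end{itemize}
The jump operator $B$ on $\tW$ and its scaled version $B_D$ define $P_D=B_D^TB$, that is,
\[
(P_Dw)^{(k)}|_E=D_E^{(l)}(w^{(k)}-w^{(l)})|_E .
\]
The operator $E_D=I-P_D$ projects $\tW$ onto $\hW$. IETI-DP applies the scaled Dirichlet preconditioner $M_{sD}^{-1}=B_DSB_D^T$ to $F=B\widetilde S^{-1}B^T$, with multipliers taken modulo $\ker B^T$. BDDC applies $M_{BDDC}^{-1}=E_D\widetilde S^{-1}E_D^T$ to $\widehat S$. As in \cite{HL}, we state the results for
\[
\kappa:=\kappa(M_{BDDC}^{-1}\widehat S).
\]
A patch vertex is called \emph{interior} if it lies in $\Omega$.

\begin{lemma}\label{lem:abstract}
The spectra of $M_{BDDC}^{-1}\widehat S$ and $M_{sD}^{-1}F$ agree, except possibly for the eigenvalue $1$, and lie in $[1,\max\{1,\|P_D\|_S^2\}]$. If there is an interior vertex, then $\kappa\ge\|P_D\|_S^2$.
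\end{lemma}
\begin{proof}
The case $\tW=\hW$ is trivial. Otherwise, the first assertion and the identity $\|E_D\|_S=\|P_D\|_S$ are Theorems~4.1 and~4.2 of \cite{MS}. We have $M_{BDDC}^{-1}\widehat S=E_DE_D^*$, where $E_D^*:\hW\to\tW$ is the adjoint in the $S$ inner product. Hence the largest eigenvalue is $\|E_D\|_S^2$. If there is an interior vertex, then $\operatorname{rank}P_D\le\sum_E\dim(X_E)_0<\dim\hW$. So some $0\ne u\in\hW$ is $S$-orthogonal to the range of $P_D$. It satisfies $E_D^*u=u$, and the smallest eigenvalue is $1$. \qed
\end{proof}
Thus all our upper bounds also hold for $\kappa(M_{sD}^{-1}F)$, and our lower bounds also hold for the largest eigenvalue of $M_{sD}^{-1}F$.

If $z$ denotes the jump of $w\in\tW$ on $E$, then, since a patch has four sides,
\begin{equation}\label{eq:PD}
|P_Dw|_S^2\le4\sum_E\cP_E,\qquad
\cP_E:=|D_E^{(l)}z|^2_{S_E^{(k)}}+|D_E^{(k)}z|^2_{S_E^{(l)}} .
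\end{equation}
For deluxe scaling,
\begin{equation}\label{eq:deluxe}
\cP_E=\min\big\{|z_1|^2_{S_E^{(k)}}+|z_2|^2_{S_E^{(l)}}:\ z_1,z_2\in(X_E)_0,\ z_1+z_2=z\big\},
\end{equation}
because the optimality condition $S_E^{(k)}z_1=S_E^{(l)}z_2$ gives $z_1=D_E^{(l)}z$.

\subsection{General results on univariate splines}\label{sec:1d}
We fix a spline space $X$ of degree $p$ and consider the end $a=0$; the other end follows by reflection. In this subsection, $\sigma=\sigma(X,0)$ and $\gamma=\gamma(X,0)$. The analysis is based on the functions
\begin{align*}
\Phi(s)&:=\min\{\|v\|_s^2:\ v\in X,\ v(0)=1\},\\
\Psi(s)&:=\min\{\|v\|_s^2:\ v\in X,\ v(0)=1,\ v(1)=0\}.
\end{align*}
The effect of the gaps is described by the weight
\[
\vartheta(s):=\begin{cases}
\min\{st_{j+1}/p,\ p/(st_j)\}&\text{if $p/s$ lies in a gap }(t_j,t_{j+1}),\\
1&\text{otherwise.}
\end{cases}
\]
This weight is continuous, $s\vartheta(s)$ is non-decreasing, and $\vartheta(s)=1$ for $s\ge\sigma$. On the interval that belongs to a gap with ratio $q=t_{j+1}/t_j$, the maximum of $\vartheta^2$ is $q$ and the integral of $\vartheta^2/s$ is $q-1$. Hence
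\begin{equation}\label{eq:theta}
1\le\vartheta^2\le1+\gamma,\qquad
\int_1^r\vartheta(s)^2\,\frac{ds}s\le\log r+\gamma\quad(r\ge1).
\end{equation}

\begin{lemma}\label{lem:trace}
For $v\in X$ and $s\ge1$ we have $v(0)^2\le2s^{-1}\|v\|_s^2$ and $v(0)^2\le12\sigma\|v\|^2$. Consequently $\Phi(s)\gtrsim s+s^2/\sigma$.
\end{lemma}
\begin{proof}
The first inequality follows from $v(0)^2\le\|v\|^2+2\|v\|\|v'\|$.

For the second, let $\tilde v=v$ on $[0,t_p)$ and $\tilde v=0$ on $[t_p,\infty)$. Then $\tilde v$ is a linear combination of the functions $x^r(1-x/t)_+^{p-r}$. Here either $t\in(0,t_p)$ is a knot and $r\ge0$ is less than its multiplicity, or $t=t_p$ and $0\le r\le p$. The operator
\[
(T\tilde v)(x):=\frac1{p!}\int_0^\infty\tilde v(x/\eta)\,\eta^pe^{-\eta}\,d\eta
\]
maps $x^r(1-x/t)_+^{p-r}$ to $\frac{(p-r)!}{p!}x^re^{-x/t}$ and preserves the value at $0$. By Minkowski's and Jensen's inequalities,
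\[
\|T\tilde v\|_{L^2(0,\infty)}\le\frac{\|v\|}{p!}\int_0^\infty\eta^{1/2}\eta^pe^{-\eta}\,d\eta\le\sqrt{p+1}\,\|v\| .
\]
Thus $T\tilde v$ lies in a space of exponential sums whose exponents $\lambda_i$, counted with multiplicity, satisfy
\[
\sum_i\lambda_i\le\sigma/p+(p+1)/t_p\le3\sigma/p .
\]
This space has the orthonormal Takenaka--Malmquist basis, whose $j$-th element has the Laplace transform
\[
\frac{\sqrt{2\lambda_j}}{z+\lambda_j}\prod_{i<j}\frac{z-\lambda_i}{z+\lambda_i}
\]
and therefore the value $\sqrt{2\lambda_j}$ at $0$. The Cauchy--Schwarz inequality gives $v(0)^2\le(6\sigma/p)(p+1)\|v\|^2\le12\sigma\|v\|^2$. \qed
\end{proof}

For the converse we invert $T$, which involves complex dilations. The inversion is stable for the functions below as long as at most $p/2$ knots are used.

\begin{lemma}\label{lem:layer}
Let $1\le m\le m_0:=\max\{1,\lfloor p/2\rfloor\}$ and $b_m:=p\sum_{j\le m}1/t_j$. There is $v\in X$ with $v(0)=1$, $v(1)=0$, $\|v\|^2\lesssim1/b_m$ and $\|v'\|^2\lesssim b_m$.
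\end{lemma}
\begin{proof}
For $m=1$ take $v=(1-x/t_1)_+^p$. Now let $2\le m\le p/2$, so that $p\ge4$. Put
\[
\lambda_i=1/t_i,\qquad A=\sum_{i\le m}\lambda_i=b_m/p,\qquad\Pi_j(z)=\prod_{i\le j}\frac z{z+\lambda_i}.
\]
Telescoping gives $1-\Pi_j=z^{-1}\sum_{i\le j}\lambda_i\Pi_i$. Let $g$ be the exponential sum with Laplace transform $\hat g=(1-\Pi_m)/A$. Then $g(0)=\lim_{z\to\infty}z\hat g(z)=1$, and $g'$ has the transform
\[
z\hat g-1=A^{-1}\sum_{i\le m}\lambda_i(\Pi_i-1).
\]

Let $|\theta|<\pi/2$ and $c=\cos\theta$. On the line $z\in\mathrm ie^{-\mathrm i\theta}\mathbb R$ we have $|z+\lambda_i|\ge|\operatorname{Im}z|=c|z|$. Hence, on this line and for $j\le m$,
\[
|\Pi_j|\le c^{-m},\qquad|1-\Pi_j|\le c^{-m}\min\{2,A/|z|\}.
\]
The function $x\mapsto g(e^{\mathrm i\theta}x)$ decays exponentially and has the transform $e^{-\mathrm i\theta}\hat g(e^{-\mathrm i\theta}z)$, and likewise for $g'$. Plancherel's theorem yields
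\begin{equation}\label{eq:rays}
\int_0^\infty|g(e^{\mathrm i\theta}x)|^2dx\le\frac{4c^{-2m}}{\pi A},\qquad
\int_0^\infty|g'(e^{\mathrm i\theta}x)|^2dx\le\frac{4Ac^{-2m}}{\pi}.
\end{equation}

Define
\[
v(x):=\frac{p!}{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=p}e^\zeta\zeta^{-p-1}g(\zeta x)\,d\zeta .
\]
By Laplace inversion, this formula maps $x^re^{-x/t}$ to $\frac{p!}{(p-r)!}x^r(1-x/t)_+^{p-r}$ for $0\le r<p$. In $g$, only terms occur in which $r$ is less than the multiplicity of $t$ among $t_1,\dots,t_m$. Therefore $v|_{[0,1]}\in X$, $v(1)=0$ and $v(0)=g(0)=1$.

Write $\zeta=p(1+\mathrm iy)=(p/c)e^{\mathrm i\theta}$ with $c=(1+y^2)^{-1/2}$. Stirling's formula gives $p!\,|e^\zeta\zeta^{-p-1}d\zeta|\lesssim\sqrt p\,c^{p+1}dy$. By Minkowski's inequality and \eqref{eq:rays},
\[
b_m^{1/2}\|v\|+b_m^{-1/2}\|v'\|\lesssim\sqrt p\int_{\mathbb R}c^{\,p+1/2-m}\,dy\le\sqrt p\int_{\mathbb R}\frac{dy}{1+py^2/4}=2\pi .
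\]
Here we used $p-m\ge p/2$ and $(1+y^2)^{p/4}\ge1+py^2/4$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
For $s\ge1$ we have $\Psi(s)\lesssim s\vartheta(s)+s^2/\sigma$.
\end{lemma}
\begin{proof}
For integers $n\ge1$ and $0<t\le1$, a direct computation gives
\begin{equation}\label{eq:power}
\|(1-x/t)_+^n\|_s^2\le n/t+s^2t/n .
\end{equation}
If $s\le p$, the choice $t=1$, $n=\lceil s\rceil$ shows $\Psi(s)\le3s$.

If $p<s\le p/t_1$, choose $j$ with $t_j\le p/s<t_{j+1}$. With $n=p$ and $t\in\{t_j,t_{j+1}\}$ we get
\[
\Psi(s)\le2s\min\{p/(st_j),\,st_{j+1}/p\}\le2\sqrt Q\,s\vartheta(s).
\]

If $s>p/t_1=b_1$, take the largest $m\le m_0$ with $b_m\le s$. Lemma~\ref{lem:layer} gives $\Psi(s)\lesssim s+s^2/b_m$. For $m<m_0$ we have $s<b_{m+1}\le2b_m$. For $m=m_0$ we have $b_m\ge m_0\sigma/p\ge\sigma/3$. \qed
\end{proof}

In particular,
\begin{equation}\label{eq:twosided}
\Phi(s)\approx\Psi(s)\approx s+s^2/\sigma\qquad\text{whenever }s\ge1\text{ and }\vartheta(s)=1 .
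\end{equation}
The first of these equivalences also holds inside the gaps. We need this only in Section~\ref{sec:enrich}.

\begin{lemma}\label{lem:cut}
For $s\ge1$ we have $\Psi(s)\lesssim\Phi(s)$.
\end{lemma}
\begin{proof}
For $s\le p$ this follows from \eqref{eq:twosided}. Let $s>p$, and define
\[
(Rz)(x):=xz(x)+(p+1)\int_x^1z .
\]
The operator $R$ maps $X$ into $X$: it does not reduce the smoothness at any knot, and the terms of degree $p+1$ cancel. With $\bar z=\int_0^1z$ we have $(Rz,z)=(xz,z)+\frac{p+1}2\bar z^2\ge0$. Hence every $v\in X$ can be written as $v=z+Rz$ with $z\in X$, and
\[
\|z\|^2+(p+1)\bar z^2\le\|v\|^2,\qquad v'=(1+x)z'-pz .
\]
Since $p<s$, it follows that $\|z\|_s\lesssim\|v\|_s$. Moreover, $v(1)=2z(1)$ and $v(0)=z(0)+(p+1)\bar z$. So
\[
\tilde v:=2z-v+2(p+1)\bar z\,(1-x)^p
\]
satisfies $\tilde v(0)=v(0)$ and $\tilde v(1)=0$. By \eqref{eq:power}, the squared $\|\cdot\|_s$ norm of its last term is at most $4(p+1)\|v\|^2\cdot2s^2/p\le16s^2\|v\|^2$. Thus $\|\tilde v\|_s\lesssim\|v\|_s$. \qed
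\end{proof}

\subsection{Estimates on one interface}\label{sec:edge}
We fix the interface $E$ of the patches $k$ and $l$ and write $X=X_E$ and $\tau=\tau_E$. The quantities of Section~\ref{sec:1d} carry the subscript $a$ if they belong to the end $a$ of $X$, and the superscript $(k)$ if they belong to the end $0$ of $Y_E^{(k)}$.

Let $\phi_j$ and $\psi_j$ be $L^2$-orthonormal eigenbases of the form $(u',v')$ on $X$ and on $X_0$, with eigenvalues $s_j^2$ and $r_j^2$, respectively. Then $s_0=0$, and all other $s_j$ and all $r_j$ lie in $[\pi,\tau]$. For $w\in X$ and $z\in X_0$ put
\[
\cN^{(k)}(w):=\sum_{j\ge1}\Phi^{(k)}(s_j)(w,\phi_j)^2,\qquad
\cZ^{(k)}(z):=\sum_j\Psi^{(k)}(r_j)(z,\psi_j)^2 .
\]
A function $u=\sum_j\phi_j(x)v_j(y)$ has the energy $|u|_1^2=\sum_j\|v_j\|_{s_j}^2$. Hence $\cN^{(k)}(w)$ is the least energy of an extension of $w$ to $X\otimes Y_E^{(k)}$. In the same way, $\cZ^{(k)}(z)$ is the least energy of an extension of $z$ that vanishes on the other three sides. The latter extension belongs to $V_h^{(k)}$. By \eqref{eq:pullback},
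\begin{equation}\label{eq:NZ}
\alpha_k\cN^{(k)}(w^{(k)}|_E)\lesssim|w^{(k)}|^2_{S^{(k)}},\qquad
|z|^2_{S_E^{(k)}}\lesssim\alpha_k\cZ^{(k)}(z).
\end{equation}
With $|w|_{1/2}^2:=\sum_js_j(w,\phi_j)^2$, Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:Nlower}
|w|_{1/2}^2+\|w'\|^2/\sigma^{(k)}\lesssim\cN^{(k)}(w).
\end{equation}

We compare the two eigenbases by means of the functionals
\begin{align*}
K(s,w)&:=\min_{g\in X}\big(\|w-g\|^2+s^{-2}\|g'\|^2\big)=\sum_j\frac{s_j^2}{s_j^2+s^2}(w,\phi_j)^2,\\
K_0(s,z)&:=\min_{g\in X_0}\big(\|z-g\|^2+s^{-2}\|g'\|^2\big)=\sum_j\frac{r_j^2}{r_j^2+s^2}(z,\psi_j)^2 .
\end{align*}
Let $g_s$ be the minimizer in $K(s,w)$, and let
\begin{equation}\label{eq:es}
e_s:=w-g_s=\sum_{j\ge1}\frac{s_j^2}{s_j^2+s^2}(w,\phi_j)\phi_j .
\end{equation}
Finally, let $\wo:=w-\ell_w\in X_0$, where $\ell_w$ is the linear interpolant of $w$ at $0$ and $1$.

\begin{lemma}\label{lem:K}
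For $w\in X$ and $s\ge1$,
\[
K_0(s,\wo)\lesssim K(s,w)+\sum_{a:\ s<\sigma_a}\frac{\vartheta_a(s)}s\,e_s(a)^2 .
\]
\end{lemma}
\begin{proof}
Let $v_a$ be the minimizer in $\Psi_a(s)$, so that $v_a(a)=1$ and $v_a(1-a)=0$. Then
\[
g:=g_s-\ell_w+\sum_ae_s(a)v_a\in X_0,\qquad\wo-g=e_s-\sum_ae_s(a)v_a .
\]
We have $\|\ell_w'\|=|w(1)-w(0)|\le\|g_s'\|+\sum_a|e_s(a)|$ and $\Psi_a(s)\ge1$. Testing with $g$ and using Lemma~\ref{lem:upper}, we obtain
\[
K_0(s,\wo)\lesssim K(s,w)+\sum_a\frac{\Psi_a(s)}{s^2}e_s(a)^2
\lesssim K(s,w)+\sum_a\Big(\frac{\vartheta_a(s)}s+\frac1{\sigma_a}\Big)e_s(a)^2 .
\]
By Lemma~\ref{lem:trace}, $e_s(a)^2/\sigma_a\le12\|e_s\|^2\le12K(s,w)$. For $s\ge\sigma_a$ we have $\vartheta_a(s)/s\le1/\sigma_a$, so that this term is absorbed as well. \qed
\end{proof}

\begin{lemma}\label{lem:edge}
For $w\in X$ and $i\in\{k,l\}$,
\[
\cZ^{(i)}(\wo)\lesssim\Big(\Lambda^2+\gamma\Lambda+\frac{\min\{\tau,\sigma^{(k)}\}}{\sigma^{(i)}}\Big)\cN^{(k)}(w).
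\]
\end{lemma}
\begin{proof}
Write $\cN=\cN^{(k)}(w)$. By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:split}
\cZ^{(i)}(\wo)\lesssim\sum_jr_j\vartheta^{(i)}(r_j)(\wo,\psi_j)^2+\|\wo'\|^2/\sigma^{(i)} .
\end{equation}
From $\|\wo'\|^2\le\|w'\|^2\le\tau|w|_{1/2}^2$ and \eqref{eq:Nlower} we get $\|\wo'\|^2\lesssim\min\{\tau,\sigma^{(k)}\}\cN$. This settles the last term of \eqref{eq:split}.

Since $s\vartheta^{(i)}(s)$ is non-decreasing, $r\vartheta^{(i)}(r)\lesssim\int_r^{2r}\frac{r^2}{r^2+s^2}\vartheta^{(i)}(s)\,ds$. Also $\int_0^\infty K(s,w)\,ds=\frac\pi2|w|_{1/2}^2$. By Lemma~\ref{lem:K} and \eqref{eq:theta}, the sum in \eqref{eq:split} is therefore at most a constant times
\begin{equation}\label{eq:integral}
\int_1^\infty K_0(s,\wo)\,\vartheta^{(i)}ds\lesssim\sqrt{1+\gamma}\,|w|_{1/2}^2+\sum_a\int_1^{\sigma_a}\vartheta_a\vartheta^{(i)}e_s(a)^2\,\frac{ds}s .
\end{equation}
The first term on the right is controlled by \eqref{eq:Nlower}.

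Fix $a$ and put $\sigma_*=\min\{\sigma_a,\sigma^{(k)}\}$, so that $1+\log\sigma_*\le\Lambda$. For $n\ge0$, let $e_{s,n}$ and $\cN_n$ be the parts of the sums $e_s$ and $\cN$ with $2^n\le s_j<2^{n+1}$. Lemma~\ref{lem:trace}, applied to $X$ and to $Y_E^{(k)}$, gives
\[
e_{s,n}(a)^2\lesssim\min\{2^n,\sigma_a\}\|e_{s,n}\|^2,\qquad
\big(2^n+4^n/\sigma^{(k)}\big)\|e_{s,n}\|^2\lesssim\cN_n .
\]
Hence $e_{s,n}(a)^2\lesssim\min\{1,2^{-n}\sigma_*\}\cN_n$. By the Cauchy--Schwarz inequality,
\[
e_s(a)^2\lesssim\cN\sum_{n\ge0}\min\{1,2^{-n}\sigma_*\}\lesssim\Lambda\cN .
\]
In view of \eqref{eq:theta}, the range $1\le s\le\sigma_*$ contributes $\lesssim(\Lambda+\gamma)\Lambda\cN$ to \eqref{eq:integral}.

A further range is present only if $\sigma_*=\sigma^{(k)}$. From \eqref{eq:es} we see that $\|e_s\|_s\le\|w'\|$, so $e_s(a)^2\le2\|w'\|^2/s$ by Lemma~\ref{lem:trace}. Thus the range $s>\sigma^{(k)}$ contributes at most $2(1+\gamma)\|w'\|^2/\sigma^{(k)}\lesssim(1+\gamma)\cN$. \qed
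\end{proof}

\subsection{Condition number estimate}
\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and use the vertex constraints. For all open knot vectors and all degrees,
\begin{align*}
\kappa&\le C\,(\Lambda^2+\gamma\Lambda+\mu)&&\text{for coefficient scaling},\\
\kappa&\le C\,(\Lambda^2+\gamma\Lambda)&&\text{for deluxe scaling},
\end{align*}
where $C$ depends only on $C_G$ and on the threshold $Q$ in the definition of $\gamma$. The same bounds hold for $\kappa(M_{sD}^{-1}F)$.
\end{theorem}
\begin{proof}
Let $w\in\tW$, and let $w_k,w_l\in X_E$ be its two traces on $E$. They agree at both ends, so the jump is $z=\wo_k-\wo_l$.

For coefficient scaling we have $\alpha_k\delta_l^2\le\alpha_k$ and $\alpha_k\delta_l^2=\beta_E\alpha_l$. Hence \eqref{eq:NZ} and Lemma~\ref{lem:edge}, used also with $k$ and $l$ interchanged, give
\begin{align*}
|\delta_lz|^2_{S_E^{(k)}}&\lesssim\alpha_k\cZ^{(k)}(\wo_k)+\beta_E\alpha_l\cZ^{(k)}(\wo_l)\\
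&\lesssim(\Lambda^2+\gamma\Lambda+\mu)\big(|w^{(k)}|^2_{S^{(k)}}+|w^{(l)}|^2_{S^{(l)}}\big).
\end{align*}
The other half of $\cP_E$ is estimated in the same way.

For deluxe scaling we take $z_1=\wo_k$ and $z_2=-\wo_l$ in \eqref{eq:deluxe}. Then only the case $i=k$ of Lemma~\ref{lem:edge} is needed, in which the quotient is at most $1$:
\[
\cP_E\lesssim\alpha_k\cZ^{(k)}(\wo_k)+\alpha_l\cZ^{(l)}(\wo_l)
\lesssim(\Lambda^2+\gamma\Lambda)\big(|w^{(k)}|^2_{S^{(k)}}+|w^{(l)}|^2_{S^{(l)}}\big).
\]
In both cases we sum over the interfaces and apply \eqref{eq:PD} and Lemma~\ref{lem:abstract}. \qed
\end{proof}

\begin{remark}
Suppose that the weights are numbers with $0\le\delta_k\le C_\rho\alpha_k/(\alpha_k+\alpha_l)$ on each interface. Then the same proof gives the first bound with an additional factor $C_\rho^2$. This covers the modified stiffness scaling of \cite{HL} under the hypotheses made there, since for quasi-uniform meshes and a fixed degree the diagonal stiffness entries are comparable to $\alpha_k$.
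\end{remark}

\section{Enlarging the primal space}\label{sec:enrich}
The logarithms and the gap term are caused by the values $e_s(a)$ in Lemma~\ref{lem:K}. We now make these values vanish at dyadic frequencies. In the notation of Section~\ref{sec:edge}, let $\bar\sigma=\max\{\sigma^{(k)},\sigma^{(l)}\}$. For each end $a$ and each $s\in\{1,2,4,\dots\}$ with $s\le\min\{\sigma_a,\bar\sigma\}$, define $\omega_{s,a}\in X$ by the banded univariate system
\[
(\omega_{s,a}',v')+s^2(\omega_{s,a},v)=s^2v(a)\qquad\text{for all }v\in X .
\]
Then $\int_0^1\omega_{s,a}=1$. We require these weighted averages of the jump $z$ to vanish:
\begin{equation}\label{eq:constraints}
(z,\omega_{s,a})=0 .
\end{equation}
There are at most $2(1+(\Lambda-1)/\log2)\le3\Lambda$ such constraints per interface, and linearly dependent ones may be discarded. They depend neither on the geometry nor on $\alpha$.

\begin{theorem}\label{thm:const}
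Assume (A1) and (A2), and use the vertex constraints together with \eqref{eq:constraints}. For all open knot vectors and all degrees, deluxe scaling gives $\kappa\le C$, where $C$ depends only on $C_G$. Coefficient scaling gives $\kappa\lesssim1+\sqrt\gamma+\mu$. The same bounds hold for $\kappa(M_{sD}^{-1}F)$.
\end{theorem}
\begin{proof}
Let $w\in\tW$ have the traces $w_k,w_l$ and the jump $z=w_k-w_l\in X_0$ on $E$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:KK}
K_0(s,z)\lesssim K(s,z)\qquad\text{for }0<s\le\bar\sigma .
\end{equation}
The minimizer $g_s$ in $K(s,z)$ satisfies $(g_s',v')+s^2(g_s,v)=s^2(z,v)$ for $v\in X$. Taking $v=\omega_{s,a}$ gives $g_s(a)=(z,\omega_{s,a})$. Hence $e_s(a)=0$ for all pairs $(s,a)$ in \eqref{eq:constraints}, and Lemma~\ref{lem:K} proves \eqref{eq:KK} for dyadic $s\in[1,\bar\sigma]$. Both functionals are non-increasing in $s$ and change at most by the factor $4$ when $s$ is doubled. This gives \eqref{eq:KK} on $[1,\bar\sigma]$. For $s<1$ we have $K_0(s,z)\le\|z\|^2\le2K_0(1,z)\lesssim K(s,z)$.

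\emph{Step 2.} Define $\Theta$ by $1/\Theta=1/(\alpha_k\Phi^{(k)})+1/(\alpha_l\Phi^{(l)})$. We claim that
\begin{equation}\label{eq:Theta}
\sum_j\Theta(r_j)(z,\psi_j)^2\lesssim\sum_{j\ge1}\Theta(s_j)(z,\phi_j)^2 .
\end{equation}
We expand $1/\Phi^{(k)}(s)=\max_vv(0)^2/\|v\|_s^2$ in the eigenbasis of $Y_E^{(k)}$, and likewise for $l$. This yields $1/\Theta(s)=\varphi(s^2)$ with
\[
\varphi(\lambda)=\sum_{i=0}^M\frac{c_i}{\lambda+\nu_i},\qquad c_i>0,\quad0=\nu_0<\dots<\nu_M .
\]
Since $\varphi'<0$ between consecutive poles, $\varphi$ has exactly $M$ zeros $-\rho_i^2$, $\rho_i>0$, and they are simple. The rational function $1/(\lambda\varphi(\lambda))$ is regular at $0$, has a limit $d_0>0$ at infinity, and has residues $d_i>0$ at the points $-\rho_i^2$. Therefore
\[
\Theta(s)=d_0s^2+\sum_{i=1}^Md_i\frac{s^2}{s^2+\rho_i^2},
\]
and the two sides of \eqref{eq:Theta} equal
\[
d_0\|z'\|^2+\sum_{i\ge1}d_iK_0(\rho_i,z)\qquad\text{and}\qquad d_0\|z'\|^2+\sum_{i\ge1}d_iK(\rho_i,z).
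\]
The terms with $\rho_i\le\bar\sigma$ are compared by \eqref{eq:KK}. By \eqref{eq:twosided}, all values of $\Theta(s)/s^2$ with $s\ge\bar\sigma$ are comparable, and hence comparable to their limit $d_0$. Since $K_0(s,z)\le s^{-2}\|z'\|^2$, the remaining terms satisfy
\[
\sum_{\rho_i>\bar\sigma}d_iK_0(\rho_i,z)\le\|z'\|^2\sum_{i\ge1}\frac{2d_i}{\bar\sigma^2+\rho_i^2}\le\frac{2\Theta(\bar\sigma)}{\bar\sigma^2}\|z'\|^2\lesssim d_0\|z'\|^2 .
\]
This proves \eqref{eq:Theta}.

\emph{Step 3.} We use the identity $\min_{x_1+x_2=x}(A_1x_1^2+A_2x_2^2)=(A_1^{-1}+A_2^{-1})^{-1}x^2$ in each eigenbasis. For deluxe scaling, \eqref{eq:deluxe}, \eqref{eq:NZ} and Lemma~\ref{lem:cut} show that $\cP_E$ is at most a constant times the left side of \eqref{eq:Theta}. The right side is at most
\[
\alpha_k\cN^{(k)}(w_k)+\alpha_l\cN^{(l)}(w_l)\lesssim|w^{(k)}|^2_{S^{(k)}}+|w^{(l)}|^2_{S^{(l)}} .
\]
Now \eqref{eq:PD} and Lemma~\ref{lem:abstract} give $\kappa\lesssim1$. The method does not involve $Q$, so we may take $Q=2$.

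Step 2 also applies with $\Phi^{(k)}$ in place of $\Theta$. Together with Lemma~\ref{lem:cut}, it gives
\[
\cZ^{(k)}(z)\lesssim\cN^{(k)}(z)\le2\cN^{(k)}(w_k)+2\cN^{(k)}(w_l).
\]
By Lemmas~\ref{lem:trace} and~\ref{lem:upper}, $\Phi^{(k)}/\Phi^{(l)}\lesssim\sqrt{1+\gamma}+\min\{\tau,\sigma^{(l)}\}/\sigma^{(k)}$ on $[1,\tau]$. The bound for coefficient scaling follows as in Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Lower bounds and examples}\label{sec:lower}
In this section $\alpha$ is constant, without loss of generality $\alpha=1$, and there is an interior vertex. Let $u\in V_h^{(k)}$ vanish at the four vertices of its patch. Let $w$ be the trace of $u$ on this patch and zero on all others. Then $w$ satisfies the vertex constraints. On the neighbour $l$ across $E$, the function $P_Dw$ equals $-D_E^{(k)}(u|_E)$ on $E$ and vanishes on the other interfaces. If $w$ also satisfies the additional constraints, if any, then Lemma~\ref{lem:abstract} gives
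\begin{equation}\label{eq:test}
|D_E^{(k)}(u|_E)|^2_{S_E^{(l)}}\le\kappa|w|_S^2\lesssim\kappa|u|_1^2 .
\end{equation}

\subsection{Knot vectors without gaps}
Let
\[
\Lambda_0:=1+\max\,\log\min\{\sigma(X_E,a),\sigma_E^{(k)},\sigma_E^{(l)}\},
\]
where the maximum is taken over those ends $a$ of interfaces $E$ that are interior vertices. We also note that
\begin{equation}\label{eq:sigmatau}
\sigma(X_E,a)\lesssim\tau_E .
\end{equation}
Indeed, by \eqref{eq:twosided} the minimizer $v$ in $\Psi_a(\sigma_a)$ has $\|v\|^2\lesssim1/\sigma_a$, while $1\le2\|v\|\|v'\|\le2\tau_E\|v\|^2$.

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). Let $\alpha$ be constant, let $\gamma=0$, and let there be an interior vertex.
\begin{enumerate}
\item[(a)] For every scaling, and for the vertex constraints together with any $m\ge0$ or fewer additional constraints per interface, $\kappa\gtrsim\Lambda_0^2/(m+1)^2$.
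\item[(b)] For coefficient scaling and the vertex constraints, $\kappa\gtrsim\Lambda_0^2+\mu$. If the maximum in the definition of $\Lambda$ is attained at an interior vertex, then
\[
\kappa\approx\Lambda^2+\mu .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\Lambda_0$ be attained at the end $0$ of $E$, and put
\[
L=\lfloor\log_2\min\{\sigma_0,\sigma^{(k)},\sigma^{(l)}\}\rfloor .
\]
Since $\kappa\ge1$, we may assume $L>3m+1$. The side $x=0$ of either patch is an interface. If $U$ vanishes on this side and has the trace $z$ on $y=0$, then integration along quarter circles gives $\int_0^1z^2\,dx/x\le\frac\pi2|U|_1^2$. Hence
\begin{equation}\label{eq:hardy}
\|z\|_*^2:=\int_0^1z^2\,\frac{dx}x\lesssim|z|^2_{S_E^{(i)}}\qquad(z\in X_0,\ i\in\{k,l\}).
\end{equation}

For $1\le n\le L$, let $v_n$ and $v_n^{(i)}$ be the minimizers in $\Psi_0(2^n)$ and $\Psi^{(i)}(2^n)$. By \eqref{eq:twosided}, $\|v_n'\|^2\lesssim2^n$ and $\|v_n\|^2\lesssim2^{-n}$. The Euler equation reads $(v_n',v')+4^n(v_n,v)=\Psi_0(2^n)v(0)$ for all $v\in X$ with $v(1)=0$. Subtracting two of these equations, we find
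\[
|(v_n,v_j)|=\frac{|\Psi_0(2^j)-\Psi_0(2^n)|}{4^j-4^n}\lesssim2^{-j}\qquad(n<j).
\]
The same bounds hold for the $v_n^{(i)}$. So the energy inner product of $v_n\otimes v_n^{(i)}$ and $v_j\otimes v_j^{(i)}$ has modulus $\lesssim2^{-|n-j|/2}$.

For $b=(b_0,\dots,b_L)$ with $b_0=b_L=0$, put $\Delta_n=b_n-b_{n-1}$ and
\[
u^{(i)}=\sum_{n=1}^L\Delta_n\,v_n\otimes v_n^{(i)},\qquad z=\sum_{n=1}^L\Delta_nv_n .
\]
Both $u^{(k)}$ and $u^{(l)}$ have the trace $z$ on $E$. They vanish at $(0,0)$ and on the sides $x=1$ and $y=1$, and $|u^{(i)}|_1^2\lesssim\sum_n\Delta_n^2$. For these two test functions, the additional constraints on three interfaces amount to at most $3m$ linear conditions on $b$. We can satisfy them with some $b\ne0$ in the span of the vectors $(\sin(\pi\nu n/L))_n$, $1\le\nu\le3m+1$. These are eigenvectors of the second difference operator, so
\begin{equation}\label{eq:sine}
\sum_n\Delta_n^2\le\big(\pi(3m+1)/L\big)^2\sum_nb_n^2 .
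\end{equation}
Since $z=D_E^{(k)}z+D_E^{(l)}z$, the estimate \eqref{eq:hardy} and two applications of \eqref{eq:test} give $\|z\|_*^2\lesssim\kappa\sum_n\Delta_n^2$.

Let $\chi_n$ be the indicator function of $(0,2^{-n})$, and let $I_j=(2^{-j-1},2^{-j})$ for $j\ge0$. Then
\[
\int_{I_j}|v_n-\chi_n|^2\,\frac{dx}x\lesssim2^{-|j-n|}.
\]
For $j\ge n$ this follows from $|v_n(x)-1|^2\le x\|v_n'\|^2$, and for $j<n$ from the bound on $\|v_n\|$. Young's inequality for sequences gives $\|z-\sum_n\Delta_n\chi_n\|_*^2\lesssim\sum_n\Delta_n^2$. On $I_j$ with $j\le L$ we have $\sum_n\Delta_n\chi_n=b_j$. Therefore
\[
\sum_jb_j^2\lesssim\|z\|_*^2+\sum_n\Delta_n^2\lesssim\kappa\sum_n\Delta_n^2 .
\]
Together with \eqref{eq:sine}, this proves (a).

(b) Let $\mu$ be attained at $E$ with the ordering $k,l$. Let $\phi\in X$ be a normalized eigenfunction with eigenvalue $\tau^2$. By Lemma~\ref{lem:trace}, $\phi(a)^2\lesssim\min\{\tau,\sigma_a\}$. Let $\eps\in(0,1)$ be a small constant, to be fixed in terms of $Q$. If $\eps\tau<1$, then $\mu\le\tau\lesssim1\le\kappa$. Otherwise, let $v_a$ be the minimizer in $\Psi_a(s)$ with $s=\eps\tau$. By \eqref{eq:twosided},
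\[
\phi(a)^2\|v_a\|_s^2\lesssim\tau s+s^2\le2\eps\tau^2 .
\]
For sufficiently small $\eps$, the function $z=\phi-\sum_a\phi(a)v_a\in X_0$ therefore satisfies $\|z'\|\ge\tau/2$ and $\|z\|\lesssim1$. Hence $r:=\max_jr_j\gtrsim\tau$.

Let $\psi\in X_0$ be a normalized eigenfunction with eigenvalue $r^2$. Let $u$ be its least-energy extension to the patch $k$ that vanishes on the other sides. By \eqref{eq:twosided}, \eqref{eq:NZ} and \eqref{eq:Nlower},
\[
|u|_1^2=\Psi^{(k)}(r)\lesssim\frac{r^2}{\min\{r,\sigma^{(k)}\}},\qquad|\psi|^2_{S_E^{(l)}}\gtrsim\frac{r^2}{\sigma^{(l)}} .
\]
Since $D_E^{(k)}=I/2$, the estimate \eqref{eq:test} gives $\kappa\gtrsim\mu$. With (a) we get $\kappa\gtrsim\Lambda_0^2+\mu$.

Finally, \eqref{eq:sigmatau} shows that $\min\{\sigma_a,\sigma^{(k)}\}\lesssim\mu\,\sigma^{(l)}$ on every interface. If $\Lambda$ is attained at an interior vertex, it follows that $\Lambda\lesssim\Lambda_0+\log(1+\mu)$. Thus $\Lambda^2\lesssim\Lambda_0^2+\mu\lesssim\kappa$. The matching upper bound is Theorem~\ref{thm:main}. \qed
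\end{proof}

As an example, suppose that one knot vector of degree $p$, symmetric about $1/2$ and without gaps, is used in all directions of all patches. Then $\mu\le1/4$ and $\Lambda=\Lambda_0$. With the vertex constraints, both scalings give
\[
\kappa\approx\big(1+\log(p/t_1)\big)^2,
\]
however anisotropic the cells are. By part (a), a bounded condition number needs at least of the order of $\Lambda$ constraints on some interface. So in this situation the count in Theorem~\ref{thm:const} has the optimal order.

\subsection{Knot vectors with a gap}
Let $\Omega=(0,3)^2$ be divided into nine unit squares, with $\Gamma_D=\partial\Omega$ and $\alpha=1$. Let $0<\eps<1/(Q+1)$ and $J\ge1$. In all directions we use the degree $p$ and the simple interior knots $2^{-n}\eps$ and $1-2^{-n}\eps$, $0\le n<J$. Then $\gamma=(1-\eps)/\eps$ and $\mu\le1/4$. By symmetry, coefficient and deluxe scaling both give $D_E^{(k)}=I/2$.

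\begin{proposition}\label{prop:gap}
For this discretization with the vertex constraints, $\kappa\gtrsim J/(p^2\eps)$. If $\log(p/\eps)\le J\le1/\eps$, then $\gamma\Lambda/p^2\lesssim\kappa\lesssim\gamma\Lambda$.
\end{proposition}
\begin{proof}
Let $\eta_n=(1-2^nx/\eps)_+^p$. Then $\|\eta_n'\|^2\le2^np/\eps$, and $0\le(\eta_n,\eta_j)\le2^{-j}\eps/p$ for $n\le j$. Hence $u_0=J^{-1}\sum_{n<J}\eta_n\otimes\eta_n$ has the energy $|u_0|_1^2\lesssim1/J$. On the central patch, let $u$ be $1$ minus the four reflected copies of $u_0$ that sit at the corners. Then $u$ vanishes at the vertices, $|u|_1^2\lesssim1/J$, and the trace of $u$ on a side $E$ equals $1$ on $I=(\eps,1-\eps)$.

Let $U$ be a spline on the neighbouring patch that has this trace on $y=0$ and vanishes on $x=0$. Integration across the two strips of width $\eps$ gives
\[
\|U(\cdot,\eps)-1\|^2_{L^2(I)}+\|U(\eps,\cdot)\|^2_{L^2(I)}\le\eps|U|_1^2 .
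\]
Both functions on the left are polynomials of degree at most $p$ on $I$, and $|I|\ge1/3$. Lemma~\ref{lem:trace} without interior knots, where $\sigma=p^2$, yields
\[
\tfrac12\le|U(\eps,\eps)-1|^2+|U(\eps,\eps)|^2\le36p^2\eps|U|_1^2 .
\]
Now \eqref{eq:test} gives the first claim. In the stated range of $J$ we have $\Lambda\le1+\log(2^Jp^2/\eps)\lesssim J\lesssim\gamma$. The second claim follows from the first and from Theorem~\ref{thm:main}. \qed
\end{proof}

Already for $J=1$, with nine cells per patch, $\kappa$ grows at least linearly in the reciprocal of the smallest knot span. Thus the polylogarithmic bound of \cite{HL} does not extend to arbitrary knots with vertex constraints alone, even if deluxe scaling is used.

\subsection{Dependence on the degree}
We finally return to the meshes for which \eqref{eq:ST} was proved.

\begin{corollary}\label{cor:qu}
Assume (A1) and (A2). Let all degrees equal $p$, and let all non-empty knot spans of the patch $k$ have lengths in $[\hat h_k/C_Q,\hat h_k]$, where $\hat h_k\le1$. With the vertex constraints and coefficient scaling,
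\[
\kappa\le C\Big(\big(1+\log p+\max_k\log(1/\hat h_k)\big)^2+\frac p{\log(1+p)}\Big),
\]
where $C$ depends only on $C_G$ and $C_Q$. The last term can be omitted if all interior knots have the same multiplicity, or if deluxe scaling is used. For general multiplicities and coefficient scaling, its order cannot be improved.
\end{corollary}
\begin{proof}
With $Q=1+C_Q$ we have $\gamma=0$, and $\Lambda$ is bounded by means of \eqref{eq:sigmabounds}. Neighbouring patches share a knot vector, so their mesh sizes are comparable. From $\hat h_k/C_Q\le t_j\le j\hat h_k$ we get
\[
p\log(1+p)/\hat h_k\le\sigma_E^{(k)}\le C_Qp^2/\hat h_k ,
\]
and hence $\mu\lesssim p/\log(1+p)$. If all multiplicities equal $n$, then $t_j\approx\min\{1,\lceil j/n\rceil\hat h_k\}$, and $\mu\lesssim1$. The upper bounds now follow from Theorem~\ref{thm:main}.

For the last assertion take $2\times2$ unit squares, $\alpha=1$, $p\ge2$, and uniform knot spans of length $1/p$. Let the interior knots of the horizontal direction be simple in the two right patches, and let all other interior knots have multiplicity $p$. On a vertical interface, the left patch has $\sigma^{(k)}=p^3$ and the right patch has $\sigma^{(l)}=p^2\sum_{j\le p}1/j$. By \eqref{eq:sigmatau}, $\tau\gtrsim p^3$. Theorem~\ref{thm:lower}(b) gives $\kappa\gtrsim p/\log(1+p)$, whereas $\Lambda^2\approx\log^2p$. \qed
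\end{proof}

\section{Conclusions}\label{sec:concl}
For matching planar multipatch discretizations satisfying (A1) and (A2), we have bounded the condition number of IETI-DP and BDDC without any restriction on the open knot vectors or the degrees. The bound separates three effects: the logarithm $\Lambda$ from the corners, the gaps $\gamma$, and the unequal resolution $\mu$ across interfaces. Each of them can dominate. Deluxe scaling removes the third, and together with at most $3\Lambda$ weighted averages per interface it removes all three.

The lower bounds were proved for a constant coefficient, and the term $\gamma\Lambda$ was shown to be sharp only up to a factor $p^2$. We have not treated three-dimensional domains, or the unmodified stiffness scaling, whose weights vary along an interface.

\end{document}
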